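# When do all queues empty together? Fluid limits for Queue-based CSMA, reflection and facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Queue-based CSMA with polynomial rates whose exponent may depend on the node. On a complete interference graph, with a common exponent below 1/2, Castiel showed that empty fluid queues refill at once unless the network is empty, and that the queues can only drain to zero together. We determine the graphs and arrival rates for which this remains true, for exponents below a threshold that depends only on the graph and on their ratios. For subcritical arrival rates the criterion is geometric: the vector of exponents must be normal to a facet of the stable set polytope, and increasing any single arrival rate must lead to the relative interior of that facet. Odd cycles with equal exponents meet the criterion under a high enough uniform load. A perfect graph that is not complete never does.

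Under the criterion, and for such exponents, we prove convergence to a deterministic fluid limit from every initial condition and for all times. Empty queues refill like powers of time whose exponents solve a linear program. Simultaneous emptying also holds before scaling: if all queues start at order $N$, the time between the first emptying of a queue and the emptying of the network is tight.

## 1. Introduction

This paper is about the way a random access network clears a large backlog. Queues sit on the nodes of an interference graph, and two neighbours cannot be served at the same time. Under Queue-based CSMA (QB-CSMA), each node switches on and off at random, with a fugacity that is a power of its own queue length. An active node with an empty queue wastes capacity, so it is desirable that no queue runs out of work long before the others. We ask for which graphs and loads the protocol achieves this, and we give a necessary and sufficient condition for small exponents.

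### 1.1. Motivation and context

QB-CSMA goes back to Rajagopalan, Shah and Shin [14] and to the adaptive scheme of Jiang and Walrand [8]. For polynomial rates, Ghaderi, Borst and Whiting [7] derived the fluid ODE heuristically and noted the difficulty caused by empty queues. Castiel [1, Theorem 2.3] proved convergence to this ODE on every graph, for small exponents, until a coordinate vanishes.

On the complete graph, with exponent below 1/2, Castiel obtained the limit from every initial condition and for all times [1, Theorem 2.4]. The reason is that fluid queues can only vanish all at once [1, Lemma 2.10]. He observed that this fails on the square, expected extensions under heavy load, and suggested letting the exponent depend on the node [1, Section 6]. Heavy traffic on the complete graph is studied in [2]. We know of no earlier work on which graphs share the simultaneous emptying property, or on whether it holds below the fluid scale.

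### 1.2. Related ideas

**Facets and resource pooling.** What matters about the complete graph turns out to be that its maximum stable sets span a facet of the stable set polytope. Such facets are classical in polyhedral combinatorics [3, 11, 13]. At critical load our condition is the complete resource pooling condition of Stolyar [18], with the added requirement that the exponents be proportional to the workload vector.

**Stochastic averaging.** The averaging results of [1, 2] need long queues. Near the boundary, queues can live on many polynomial scales, as in the model of Robert and Véber [15], and the shortest ones move as fast as the schedule. In place of the coupling of [1] we use two Lyapunov functions. One is the entropy, as in the study of logarithmic weights by Shah and Wischik [16]. The other comes from an affine approximation lemma proved for reaction networks in [10]; see [12] for a stochastic application of this type of lemma.

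**Uniqueness of the limit.** The vector field can be discontinuous at the boundary, and the comparison argument of [1] is special to the complete graph. We construct an approximate solution to arbitrary order and apply the relative entropy method [4].

### 1.3. Organization of the paper

Section 2 contains the results and the basic estimates. Section 3 proves the results on fluid limits, assuming a positivity lemma. Section 4 treats emptying before scaling. The positivity lemma is proved in Section 5, and the ODE started on the boundary is studied in Appendix A.

### 1.4. Notations and model description

Let $G$ be a graph on a set $V$ of $n\ge2$ nodes. Let $S\subset\{0,1\}^V$ be its family of stable sets and $P=\operatorname{conv}S$ its stable set polytope. Fix $\alpha\in(0,1]^V$ and $a>0$. Node $v$ uses the exponent $a\alpha_v$, so the model of [1] is the case $\alpha=\mathbf 1$. The arrival rates $\lambda\in(0,\infty)^V$ are *subcritical* if they lie in the interior of $P$.

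The state is $(Q,\sigma)\in\mathbb N^V\times S$, and we write $X=Q+\mathbf 1$. The transitions are the following.

- Jobs arrive at $v$ at rate $\lambda_v$.
- A service clock rings at $v$ at rate 1, and removes a job if $\sigma_v=1$ and $Q_v>0$.
- An active node $v$ deactivates at rate $1/(1+X_v^{a\alpha_v})$.
- An inactive node $v$ with no active neighbour activates at rate $X_v^{a\alpha_v}/(1+X_v^{a\alpha_v})$.

This Markov process is irreducible. We set $Q^N(t)=Q(Nt)/N$, where $N\to\infty$ along any sequence of reals. Initial states are deterministic and initial schedules are arbitrary. A *fluid limit* is a limit in law of $Q^N$ along a subsequence.

Operations on vectors are coordinatewise, $\|\cdot\|$ is the maximum norm, and $\mathbf e_v$ is a unit vector. A vector is *positive* if all its coordinates are. Put
$$\langle x,y\rangle=\sum_v\alpha_vx_vy_v,\qquad s(x)=\langle\mathbf 1,x\rangle,\qquad \Upsilon=\max_{\sigma\in S}s(\sigma),\qquad \delta=\Upsilon-s(\lambda).$$
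Gradients refer to this scalar product. Subcritical rates have $\delta>0$. Let $S^*=\{\sigma\in S:s(\sigma)=\Upsilon\}$ and $F=\operatorname{conv}S^*$, and let $\Upsilon'<\Upsilon$ be the maximum of $s$ on $S\setminus S^*$.

For positive $x$, let $\pi^x(\sigma)\propto e^{a\langle\log x,\sigma\rangle}$ on $S$. This is the reversible law of the schedule when $X$ is frozen at $x$. Let $\pi^x_\infty$ be $\pi^x$ conditioned on $S^*$, let $\bar\pi^x\in F$ be its mean, and set
$$g(x)=\lambda-\bar\pi^x .$$
The field $g$ is bounded, smooth and homogeneous of degree 0, and $s(g)=-\delta$. The positive constants $c,C,\eta$ may change from line to line and never depend on $N$.

## 2. Main results and heuristic

### 2.1. Limiting process

**Definition 2.1.** Let $q^0\in\mathbb R_+^V$ and $\zeta(t)=\max(s(q^0)-\delta t,0)$. A *reflected solution* from $q^0$ is a continuous $f:\mathbb R_+\to\mathbb R_+^V$ with $f(0)=q^0$ and $s(f)=\zeta$, such that $f(t)$ is positive and $f'(t)=g(f(t))$ at every $t>0$ with $\zeta(t)>0$.

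Our criterion, which does not involve $a$, is the following.

> **(R)** For every $v\in V$ there is $\mu\in F$ such that $\mu_u<\lambda_u$ for all $u\ne v$.

Heuristically, when queue $v$ is much longer than the others, the scheduler favours it. Condition (R) says that it can do so at full capacity while letting every other queue grow.

Define $\Gamma(w)=\max_{\sigma\in S^*}\langle w,\lambda-\sigma\rangle$. For each $v$, apply the minimax theorem to $F$ and the probability vectors on $V\setminus\{v\}$. It shows that (R) holds if and only if $\Gamma>0$ on $\partial\mathbb R_+^V\setminus\{0\}$. Equivalently, for some $\gamma>0$,
$$\Gamma(w)\ge\gamma\|w\|\qquad\text{for all }w\in\partial\mathbb R_+^V.\tag{1}$$

**Proposition 2.2.** *Assume (R) and let $a>0$. From every $q^0\in\mathbb R_+^V$ there is a unique reflected solution $q^*$. Suppose that $A=\{v:q^0_v=0\}$ is nonempty and $\zeta\not\equiv0$. Then $q^*_v(t)\sim c_vt^{w_v}$ as $t\downarrow0$, where $c_v>0$ and $w$ minimizes $\Gamma$ on*
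$$\{w:\ w_v\ge1\text{ for }v\in A,\ \ w_v=0\text{ for }v\notin A\}.\tag{2}$$

The proof is deterministic and is given in Appendix A.

### 2.2. Main results

There is a constant $a_0\in(0,1/\Upsilon)$, depending on $G$ and $\alpha$ but not on $\lambda$, for which the following statements hold.

**Theorem 2.3.** *Assume that:*

- *$a<a_0$;*
- *(R) holds;*
- *$Q^N(0)\to q^0\in\mathbb R_+^V$.*

*Then $Q^N\to q^*$ in probability, uniformly on compact subsets of $[0,\infty)$.*

The condition is also necessary.

**Theorem 2.4.** *Assume that $a<a_0$ and that (R) fails.*

1. *There is a node $v$ such that, if $Q^N(0)\to\mathbf e_v$, every fluid limit is almost surely positive on no interval of the form $(0,t_0)$.*
2. *If $\delta>0$, there are a positive $q^0$ and a time $t_1$ such that, if $Q^N(0)\to q^0$, then $Q^N(t_1)$ converges in probability to a nonzero vector with a zero coordinate.*

Thus, for $a<a_0$ and subcritical $\lambda$, the fluid queues empty together from every positive initial condition exactly when (R) holds. The next result identifies the graphs on which this can happen.

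**Theorem 2.5.**

1. *If $\delta\ge0$, then (R) holds if and only if $F$ is a facet of $P$ whose relative interior contains the $n$ points $\lambda+\delta\,\mathbf e_v/\alpha_v$.*
2. *(R) holds for some subcritical $\lambda$ if and only if $F$ is a facet. It then holds on a neighbourhood of the relative interior of $F$.*
3. *(R) holds for every $\lambda$ if and only if $G$ is complete and $\alpha$ is constant.*

With $\alpha=\mathbf 1$, the face $F$ is a facet for odd cycles of length at least five [11] and for their complements. It is also a facet for line graphs of 2-connected factor-critical graphs [13]. This covers links that interfere when they share a station, in any Hamiltonian network with an odd number of stations.

On a perfect graph, every facet with a nonnegative outer normal comes from a clique [3]. So on a perfect graph that is not complete, no choice of $\alpha$ gives (R) at any subcritical load.

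The last theorem concerns the unscaled network. Let $T_m=\inf\{t:s(Q(t))\le m\}$. Let $T_{\rm first}$ be the first time at which some queue is empty, and $T_{\rm all}$ the first time at which all are.

**Theorem 2.6.** *Assume (R), $\delta>0$, $a\Upsilon<1$, and $Q^N(0)\to q^0$ with $q^0$ positive. There are $K,C,\eta>0$ such that, for every $m\ge1$ and all large $N$,*
$$\mathbb P\Big(T_m<\infty\ \text{ and }\ 0<\max_vQ_v(t)\le K\min_vQ_v(t)\text{ for all }t\le T_m\Big)\ge1-Cm^{-\eta}.$$
*If the process is recurrent, which is the case when $a<a_0$, then $T_{\rm all}-T_{\rm first}$ and $Q(T_{\rm first})$ are tight as $N\to\infty$.*

On the complete graph with $\alpha=\mathbf 1$, recurrence holds for every $a$ at subcritical load [2, Section 2.1]. There the whole theorem applies for all $a<1$.

**Example 2.7.** Take the cycle on $\{0,\dots,2k\}$ with $k\ge2$, $\alpha=\mathbf 1$ and all arrival rates equal to $\ell<k/(2k+1)$. A maximum stable set misses exactly one edge and is determined by that edge. Hence $F$ is a simplex with barycentric coordinates $1-\mu_u-\mu_v$, indexed by the edges $uv$. By Theorem 2.5, (R) reads $2\ell+\delta<1$, that is,
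$$\ell>\frac{k-1}{2k-1}.$$
On the pentagon, (R) therefore holds exactly above $5/6$ of the capacity.

Now start the pentagon from $\mathbf e_0$, with $1/3<\ell<2/5$. Average the schedules $\{0,2\},\{0,3\},\{1,4\}$ with weights $\ell,\ell,1-2\ell$. On the set (2) this gives
$$\Gamma(w)\ge(3\ell-1)(w_1+w_4)\ge6\ell-2,$$
with equality throughout exactly at $w=(0,1,2,2,1)$. The two neighbours of node 0 fill linearly, while the other two queues fill like $t^2$.

### 2.3. Preliminary results

#### 2.3.1. A Lyapunov function for the proportions

Consider the convex function
$$\Phi(\theta)=\frac1a\log\sum_{\sigma\in S^*}e^{a\langle\theta,\sigma-\lambda\rangle},$$
a version of the one used in [8]. It satisfies
$$\nabla\Phi(\log x)=-g(x),\qquad \Phi(\theta+c\mathbf 1)=\Phi(\theta)+c\delta\ \ (c\in\mathbb R),\qquad 0\le\Phi(-w)-\Gamma(w)\le\Phi(0).\tag{3}$$
For positive $x$, put
$$H(x)=\Phi(\log x)-\delta\log s(x),\qquad z(x)=\log(\|x\|/x)\in\partial\mathbb R_+^V .$$
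Note that $\|z(x)\|=\log(\max x/\min x)$.

**Lemma 2.8.** *For every $\lambda$, the function $H$ is homogeneous of degree 0, $|H(x)-\Gamma(z(x))|\le C$, and $\langle\nabla H,g\rangle\le0$. Under (R), a solution of $f'=g(f)$ from a positive point stays positive as long as $s(f(0))-\delta t>0$.*

**Proof.** By (3), $H(x)=\Phi(-z(x))+\delta\log(\|x\|/s(x))$, which gives the first two claims. By the Cauchy–Schwarz inequality,
$$\langle\nabla H,g\rangle=-\langle g,g/x\rangle+\frac{s(g)^2}{s(x)}\le0 .$$
Under (R), it follows from (1) that $\max f/\min f$ stays bounded. So no coordinate vanishes before $s(f)$ does. ∎

#### 2.3.2. Homogenization on short blocks

Assume $a\Upsilon<1$. Fix $\kappa\in(a\Upsilon,1)$ and $b\in(\max(\kappa,\Upsilon'/\Upsilon),1)$. A *block* is a time interval of length $\tau=N^\kappa$. It is *regular* if the arrival and service clocks ring at most $c_0\tau$ times in it. We choose $c_0$ so that a block is irregular with probability at most $e^{-\tau}$. The increment over $[0,\tau]$ is
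$$\Delta=X(\tau)-X(0)=\int_0^\tau\big(\lambda-\sigma(t)1_{Q(t)>0}\big)\,dt+M(\tau),\tag{4}$$
where $M$ is a martingale with $\mathbb E\|M(t)\|^2\le Ct$.

**Lemma 2.9.** *Fix $K\ge1$. Let $X(0)=x$ with $\|x\|\le KN$, and let $\nu(\rho)$ be the expected fraction of $[0,\tau]$ spent in the schedule $\rho$. For large $N$, uniformly in the initial state:*

1. *$\nu(\rho)\le CN^{2|S|a\kappa}\,\pi^x(\rho)+e^{-\tau}$ for every $\rho\in S$;*
2. *if $\min x\ge N^b$, then $\mathbb E\Delta$ and $\mathbb E[\Delta;\text{regular}]$ are both $\tau\,(g(x)+O(N^{-\eta}))$.*

**Proof.** Let $k(\rho,\rho')$ be the rates of the schedule frozen at $x$. Modify the process so that it uses these rates once more than $c_0\tau$ rings have occurred. This changes $\nu$ by at most $e^{-\tau}$. The modified rates always lie between $\Lambda^{-1}k$ and $\Lambda k$, with $\Lambda=(1+c_0\tau)^a$. When $\min x\ge N^b$, we may take $\Lambda=1+O(N^{\kappa-b})$.

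For the modified process, order the schedules so that the ratios $y_j=\nu(\rho_j)/\pi^x(\rho_j)$ are nonincreasing. Let $U=\{\rho_1,\dots,\rho_j\}$ with $j<|S|$, and put
$$c_U=\sum_{\rho\in U,\ \rho'\notin U}\pi^x(\rho)k(\rho,\rho').$$
Some transition crosses this cut. Activation rates are at least $1/2$, and $\min\pi^x\ge cN^{-a\Upsilon}$. By reversibility, $c_U\ge cN^{-a\Upsilon}$.

The expected number of exits from $U$ is at least $\Lambda^{-1}\tau y_jc_U$. By reversibility again, the expected number of entrances is at most $\Lambda\tau y_{j+1}c_U$. These two numbers differ by at most one, so
$$y_j\le\Lambda^2\big(y_{j+1}+CN^{a\Upsilon-\kappa}\big).$$
The smallest ratio is at most 1. Therefore $\nu\le\Lambda^{2|S|}(1+CN^{a\Upsilon-\kappa})\,\pi^x$, which proves the first claim.

If $\min x\ge N^b$, we obtain $\nu\le(1+O(N^{-\eta}))\pi^x$. Both are probability vectors, so $\nu-\pi^x=O(N^{-\eta})$. Moreover $\pi^x(S\setminus S^*)\le CN^{a(\Upsilon'-b\Upsilon)}$, and no queue empties in a regular block. Finally $\mathbb E[\|\Delta\|;\text{irregular}]\le C\tau e^{-\tau/2}$. The second claim now follows from (4). ∎

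#### 2.3.3. Tightness and the limit away from the boundary

The next statement is a variant of [1, Theorem 2.3].

**Corollary 2.10.** *Let $a\Upsilon<1$ and $Q^N(0)\to q^0$. Then $(Q^N)$ is tight. Almost surely, any fluid limit $\bar q$ is Lipschitz, satisfies $s(\bar q)'\ge-\delta$ almost everywhere, and solves $\bar q'=g(\bar q)$ on every interval where it is positive.*

**Proof.** All but the last assertion follow from the decomposition (4) at arbitrary times, Doob's inequality and $s(\sigma)\le\Upsilon$.

The process $\hat Q^N(t)=X(\tau\lfloor Nt/\tau\rfloor)/N$ has the same limits as $Q^N$. Its increments minus their conditional means form a martingale with variance $O(\tau/N)$ on bounded intervals. Fix $t_1<t_2$ and $K,\epsilon>0$. By Lemma 2.9, the probability that $\hat Q^N$ stays in $(1/K,K)^V$ on $[t_1,t_2]$ while
$$\Big\|\hat Q^N(t_2)-\hat Q^N(t_1)-\int_{t_1}^{t_2}g(\hat Q^N)\,dt\Big\|>\epsilon$$
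tends to 0. By the portmanteau theorem, the same event has probability 0 for $\bar q$. Take the union over rational parameters. ∎

## 3. Reflection on a general interference graph

The following lemma is proved in Section 5. It is where the small exponent is needed.

**Lemma 3.1.** *There is $a_1=a_1(G,\alpha)\in(0,1/\Upsilon)$ with the following property. Assume $a<a_1$, (R) and $Q^N(0)\to q^0$, and let $\bar q$ be a fluid limit. Almost surely, for almost every $t$, the vector $\bar q(t)$ is either zero or positive.*

We take $a_0=\min(a_1,a_2)$, where $a_2$ is defined in Section 3.2.

### 3.1. Proof of Theorem 2.3

Let $\bar q$ be a fluid limit and $y=s(\bar q)$. By Lemma 3.1 and Corollary 2.10, $y'=-\delta$ almost everywhere on $\{y>0\}$. Also $y'=0$ almost everywhere on $\{y=0\}$. If $\delta\ge0$, this gives $y=\zeta$. If $\delta<0$, the bound $y'\ge-\delta$ gives $y>0$ on $(0,\infty)$, and again $y=\zeta$.

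Suppose $\zeta\not\equiv0$. By Lemma 3.1, $\bar q$ is positive at arbitrarily small times. From any such time it follows the ODE, and by Lemma 2.8 it stays positive until $\zeta$ vanishes. Thus $\bar q$ is a reflected solution, as it also is when $\zeta\equiv0$. By Proposition 2.2 every fluid limit equals $q^*$, and tightness concludes. ∎

### 3.2. Proof of Theorem 2.4

Since (R) fails, there are a node $v$ and a nonzero $w\ge0$ with $w_v=0$ and $\Gamma(w)\le0$. Along any positive solution $f$ of the ODE,
$$\langle w,f\rangle'\le\Gamma(w).\tag{5}$$
A fluid limit from $\mathbf e_v$ that is positive on $(0,t_0)$ would satisfy $\langle w,\bar q\rangle\le0$ there, which is absurd. This proves the first part.

For the second part, by Corollary 2.10 it suffices to find a positive solution that reaches a nonzero boundary point in finite time. Suppose first that $w$ can be chosen with $\Gamma(w)<0$. By (5), the solution from $\mathbf e_v+\epsilon\mathbf 1$ exits within time $O(\epsilon)$, while $f_v(t)\ge1-t$. We may therefore assume that $\Gamma\ge0$ on $\partial\mathbb R_+^V$.

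This boundary is the union, over $u\in V$ and $\sigma\in S^*$, of the polyhedral cones
$$\{w\ge0:\ w_u=0,\ \langle w,\sigma\rangle\le\langle w,\rho\rangle\text{ for all }\rho\in S^*\}.$$
They do not depend on $\lambda$, and $\Gamma$ is linear on each. Let $\mathcal W$ be the finite set of their extreme generators, normalized by $\|w\|=1$. Let $w_*$ be the smallest nonzero coordinate occurring in $\mathcal W$, and set $a_2=w_*/(n\Upsilon)$. Because (R) fails, $\mathcal W_0=\{w\in\mathcal W:\Gamma(w)=0\}$ is nonempty.

Suppose that for some $w\in\mathcal W_0$ the value $\langle w,\sigma\rangle$ is constant on $S^*$. Then $\langle w,f\rangle$ is a positive constant, so $f$ cannot tend to 0. It must exit by time $s(f(0))/\delta$, and we are done.

Otherwise, for each $w\in\mathcal W_0$ the numbers $\langle w,\lambda-\sigma\rangle$, $\sigma\in S^*$, are nonpositive and not all zero. Write $z=z(f(t))$. Since $\pi^f_\infty\ge e^{-a\Upsilon\|z\|}/|S^*|$, the function $y=\min_{w\in\mathcal W_0}\langle w,f\rangle$ satisfies, almost everywhere,
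$$y'\le-c\,e^{-a\Upsilon\|z\|}.\tag{6}$$

Start from $f(0)=e^{-Lw^0}$, with $w^0\in\mathcal W_0$ and $L$ large. The constants below do not depend on $L$. Until the exit time, Lemma 2.8 gives $\Gamma(z)\le C$, and $1/2\le\|f(t)\|\le C$ for $t\le1/2$.

Write $z$ as a nonnegative combination of at most $n$ generators of one cone. As $\Gamma(z)\le C$, the coefficients of the generators outside $\mathcal W_0$ are bounded. Hence some $w\in\mathcal W_0$ satisfies $z\ge(\|z\|-C)\,w/n$, and so $y\le Ce^{-w_*\|z\|/n}$.

With (6), this gives $y'\le-c\,y^{a/a_2}$. Here $a/a_2<1$ and $y(0)\le Ce^{-Lw_*}$. For large $L$ the solution therefore exits before time $1/2$, at a point of norm at least $1/2$. ∎

### 3.3. Proof of Theorem 2.5

By separation, a point $y$ of the hyperplane $\{s=\Upsilon\}$ is interior to $F$ within this hyperplane if and only if $\max_{\sigma\in S^*}\langle w,y-\sigma\rangle>0$ for every nonconstant $w$. Adding a constant to $w$ does not change this maximum, so we may assume $\min w=0$. For $y=\lambda+\delta\mathbf e_v/\alpha_v$ the maximum is $\Gamma(w)+\delta w_v$. When $\delta\ge0$, its minimum over $v$ is $\Gamma(w)$. This proves the first claim.

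The second claim follows from the first, because (R) is an open condition on $\lambda$ and $\delta=0$ on $F$.

For the third, let $\lambda\to0$ in (R). For each $v$ we obtain a point of $F$ supported on $\{v\}$, so $\mathbf e_v\in S^*$. Thus $\alpha$ is constant and no stable set has two nodes. For the converse, take $\mu=\mathbf e_v$. ∎

## 4. Simultaneous emptying before scaling, Theorem 2.6

By Lemma 2.8 and (1), the ratio $\max x/\min x$ is bounded by some $K_0$ on the cone $\mathcal C=\{H<H(q^0)+2\}$. Let $\varphi$ be smooth and nondecreasing, equal to 0 up to $H(q^0)+1$ and to 1 from $H(q^0)+2$ on. With $\eta$ from Lemma 2.9, fix $0<\xi<\min(\eta,1-\kappa)$ and set
$$U(x)=\varphi(H(x))-s(x)^{-\xi}.$$
By Lemma 2.8, $\langle\nabla U,g\rangle\le-\xi\delta\,s(x)^{-1-\xi}$.

We use blocks adapted to the current backlog. Put $t_0=0$, $N_k=s(X(t_k))$ and $t_{k+1}=t_k+N_k^\kappa$. Let $k^*$ be the first $k$ such that $N_k\le m$, or $X(t_k)\notin\mathcal C$, or the preceding block was irregular. Call the last two outcomes *failure*. Set $U_k=1$ if the preceding block was irregular, and $U_k=U(X(t_k))$ otherwise. By enlarging $C$ in the theorem, we may assume that $m$ is large.

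For $k<k^*$, all coordinates of $X(t_k)$ are comparable to $N_k$, and they remain so during a regular block. By homogeneity, the first and second derivatives of $U$ are then $O(N_k^{-1})$ and $O(N_k^{-2})$. Taylor's formula and Lemma 2.9 at scale $N_k$ give
$$\mathbb E[U_{k+1}-U_k\mid\mathcal F_{t_k}]\le N_k^{\kappa-1}\big(-\xi\delta N_k^{-\xi}+CN_k^{-\eta}+CN_k^{\kappa-1}\big)\le0 .$$
The same lemma gives $\mathbb E[N_{k+1}-N_k\mid\mathcal F_{t_k}]\le-\delta/2$, so $k^*<\infty$ almost surely.

Thus $(U_{k\wedge k^*})$ is a bounded supermartingale, and $U_0\le0$ for large $N$. If the last block is regular, then $N_{k^*}\ge m/2$. In all cases $U_{k^*}\ge1_{\rm failure}-(m/2)^{-\xi}$, and hence
$$\mathbb P(\text{failure})\le(m/2)^{-\xi}.$$
Without failure, $T_m\le t_{k^*}$ and $0<\max Q\le2K_0\min Q$ on $[0,t_{k^*}]$. This proves the first assertion.

On this event $T_m\le T_{\rm first}\le T_{\rm all}$, and the state at time $T_m$ lies in a finite set that does not depend on $N$. If the process is recurrent, then from each state of that set the emptying time, and the largest backlog before it, are almost surely finite. Tightness follows from the strong Markov property, since $m$ is arbitrary.

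Finally let $a<a_0$. By Theorem 2.3, compactness and uniform integrability,
$$\mathbb E_{q,\sigma}\big[s\big(Q(s(q)/\delta)\big)\big]=o(s(q))\qquad\text{as }s(q)\to\infty.$$
This implies positive recurrence by the multiplicative form of Foster's criterion; see [5, Theorem 3.1]. ∎

## 5. Positivity of queue lengths

We now prove Lemma 3.1. When some queues are short, Lemma 2.9 only says that the schedule nearly maximizes $\langle\log X,\sigma\rangle$. We first replace $\log X$ by rounded weights for which a near maximizer is an exact one. This controls the time during which some queue is shorter than $N^b$. The entropy then controls the range between $N^b$ and $N$.

### 5.1. A piecewise linear Lyapunov function

We use the following result. It is [10, Lemma 2.1] on the cube $[-1,0]^V$, with $h=1/N$ and signs reversed.

**Lemma 5.1 ([10]).** *Let $\varepsilon:[0,1]^V\to(0,\infty)$ be any function. There is a finite nonempty family of pairs $(r,\phi)$, with a slope $r\in[0,1]^V$ and a real function $\phi$ defined for large $N$, having the following property. Suppose that $N_j\to\infty$, that $p^j\in\mathbb R^V$ converges to $p\in[0,1]^V$, and that one fixed pair maximizes $\sum_vr_vN_j^{p^j_v}-\phi(N_j)$ for every $j$. Then $\|p-r\|<\varepsilon(r)$.*

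Fix $b\in(\max(1/2,\Upsilon'/\Upsilon),1)$. As in [10], we choose the tolerance so that it preserves strict comparisons. For each $r$, take $\varepsilon(r)<(1-b)/2$ so small that:

- **(T1)** $3\varepsilon(r)<r_v$ whenever $r_v>0$, and $3\varepsilon(r)<1-r_v$ whenever $r_v<1$;
- **(T2)** distinct values of $\langle r,\sigma\rangle$, $\sigma\in S$, differ by more than $3n\varepsilon(r)$.

Let $\varepsilon_*$ be the minimum of $\varepsilon(r)$ over the slopes given by Lemma 5.1. Set
$$\kappa=\frac{\varepsilon_*}{3|S|},\qquad a_1=\frac\kappa\Upsilon .$$
These numbers depend only on $G$ and $\alpha$. For $a<a_1$, Lemma 2.9 applies with this $\kappa$ and $b$. Define
$$L(x)=\max_{(r,\phi)}\big(\langle r-\mathbf 1,x\rangle-\phi(N)\big),\qquad p(x)=\frac{\log x}{\log N}.$$
A slope is *active* at $x$ if its pair attains the maximum.

Fix $K\ge1$ and let $\mathcal Q=[1,2KN]^V$. For large $N$,
$$\|p(x)-r\|<\varepsilon(r)\qquad\text{whenever $r$ is active at }x\in\mathcal Q.\tag{7}$$
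Indeed, a sequence of counterexamples has a subsequence with a fixed pair and convergent exponents. This contradicts Lemma 5.1 applied with $N_j^{p^j}=\alpha x$.

By (7) and (T1), every active slope has $r_v=1$ when $x_v\ge N^{1-\varepsilon_*}$. So $L(x)=L(\min(x,N^{1-\varepsilon_*}))$ on $\mathcal Q$, and the oscillation of $L$ on $\mathcal Q$ is $O(N^{1-\varepsilon_*})$.

**Lemma 5.2.** *Assume (R) and $a<a_1$. For large $N$ and $X(0)=x$ with $N/K\le\|x\|\le KN$,*
$$\mathbb E\big[L(X(\tau))-L(x);\text{regular}\big]\le\tau\big(CN^{-\eta}-\gamma\varepsilon_*1_{\min x<N^b}\big).$$

**Proof.** Call $\sigma$ *good* if $\langle p(x),\sigma\rangle\ge\max_{\rho\in S}\langle p(x),\rho\rangle-\varepsilon_*$. Any other schedule has $\pi^x(\sigma)\le N^{-a\varepsilon_*}$. By Lemma 2.9, the expected fraction of the block spent outside the good schedules is $O(N^{-a\varepsilon_*/3})$.

Suppose that the block is regular. Let $r$ be active at $X(\tau)$ and put $w=\mathbf 1-r$. Since $\|p(X(\tau))-p(x)\|\le\kappa+o(1)<\varepsilon_*$, (7) gives $\|p(x)-r\|<2\varepsilon(r)$. This has four consequences.

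- Since $\max p(x)\to1$, (T1) forces $\max r=1$. Thus $w\in\partial\mathbb R_+^V$.
- If $\min x<N^b$, then $r\ne\mathbf 1$, so $\|w\|\ge\varepsilon_*$.
- If $r_v>0$, then $x_v\ge N^{\varepsilon_*}$, so queue $v$ does not empty during the block.
- For good $\sigma$ and any $\rho\in S$, we have $\langle r,\rho-\sigma\rangle\le\varepsilon_*+2n\varepsilon(r)$. By (T2), $\sigma$ maximizes $\langle r,\cdot\rangle$ on $S$.

Hence, at every time when the schedule is good,
$$\begin{aligned}\langle r-\mathbf 1,\lambda-\sigma1_{Q>0}\rangle&=-\langle w,\lambda\rangle+s(\sigma1_{Q>0})-\langle r,\sigma\rangle\\&\le-\langle w,\lambda\rangle+\Upsilon-\max_{\rho\in S^*}\langle r,\rho\rangle=-\Gamma(w).\end{aligned}$$
By (1), this is at most $-\gamma\varepsilon_*1_{\min x<N^b}$.

As $r$ is active at the end of the block, $L(X(\tau))-L(x)\le\langle r-\mathbf 1,\Delta\rangle$. Insert (4), bound the martingale term pathwise by $n\|M(\tau)\|$, and take expectations. ∎

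### 5.2. Proof of Lemma 3.1

Let $\mathrm{Ent}(x)=\langle x,\log(x/N)-\mathbf 1\rangle$, whose gradient is $\theta=\log(x/N)$. Let $N/K\le\|x\|\le KN$. By convexity of $\Phi$, together with (3) and (1),
$$\langle\theta,g(x)\rangle\le\Phi(0)-\Phi(\theta)\le C-\gamma\|z(x)\|.$$
If $\min x\ge N^b$, Taylor's formula and Lemma 2.9 give
$$\mathbb E\big[\mathrm{Ent}(X(\tau))-\mathrm{Ent}(x);\text{regular}\big]\le\tau\big(\langle\theta,g(x)\rangle+CN^{-\eta}\log N+CN^{\kappa-b}\big).$$
If $\min x<N^b$, the left side is at most $C\tau\log N$, and $\|z(x)\|\le C\log N$.

Set $\mathcal L=\mathrm{Ent}+C_1(\log N)L$, with $C_1$ large. In both cases, Lemma 5.2 yields
$$\mathbb E\big[\mathcal L(X(\tau))-\mathcal L(x);\text{regular}\big]\le\tau\big(C-\gamma\|z(x)\|\big).\tag{8}$$
The oscillation of $\mathcal L$ on $\mathcal Q$ is $O(N)$.

Fix $t_1<t_2$. Let $\Omega$ be the set of paths with $1/K<\|f\|<K$ on $[t_1,t_2]$, and recall $\hat Q^N$ from the proof of Corollary 2.10. Sum (8) over the blocks that meet $[Nt_1,Nt_2]$. Stop at the first block that starts outside $\{N/K\le\|x\|\le KN\}$ or follows an irregular block. The increments of $\mathcal L$ telescope to a quantity that is $O(N)$. All the blocks are regular with probability tending to 1. Therefore, for every $\ell>0$,
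$$\limsup_N\ \mathbb E\Big[1_\Omega(\hat Q^N)\int_{t_1}^{t_2}\min\big(\|z(\hat Q^N(t))\|,\ell\big)\,dt\Big]\le C,$$
with $C$ independent of $\ell$.

Put $\|z\|=\infty$ at nonzero boundary points. Then $\min(\|z\|,\ell)$ is continuous on $\mathbb R_+^V\setminus\{0\}$, and the bound passes to $\bar q$ by lower semicontinuity. Let $\ell\to\infty$. Almost surely on $\{\bar q\in\Omega\}$, the vector $\bar q(t)$ is positive for almost every $t\in[t_1,t_2]$. Taking all rational $t_1,t_2,K$ proves the lemma. ∎

## 6. Conclusion and future research

For small exponents, instantaneous reflection is characterized by (R), and so is simultaneous emptying at subcritical loads. Castiel [1, Section 6] suggested exponents for which every node belongs to a schedule of maximal weight. By Theorem 2.5 this is necessary at subcritical loads but not sufficient: those schedules must span a facet.

Three questions remain open here.

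- The threshold $a_0$ comes from Lemma 5.1 and is not explicit. On the complete graph, the range $a<1/2$ of [1] is better than that of Theorem 2.3. We do not know the largest range in general.
- When (R) fails, we have not described the fluid limit after it reaches the boundary.
- Theorem 2.6 gives tightness of $Q(T_{\rm first})$. We do not know whether its law converges, or how a limit would depend on $q^0$.

## Appendix A. Proof of Proposition 2.2, existence and uniqueness of reflected solutions

If $q^0$ is positive, the result follows from Lemma 2.8 and the Cauchy–Lipschitz theorem. If $\zeta\equiv0$, the only solution is 0. So assume $A\neq\emptyset$ and $\zeta(t)>0$ for small $t>0$. By the positive case, it suffices to work near $t=0$.

### A.1. Three tools

**(i) Expansions.** Consider a function of $t>0$ that is definable in the real field with real power functions. Near $0$, it either vanishes identically or has the form $t^{\xi_0}\Xi(t^{\xi_1},\dots,t^{\xi_d})$. Here $\xi_1,\dots,\xi_d>0$, and $\Xi$ is a convergent power series with $\Xi(0)\ne0$. This is due to Miller [9]; see also [6, Section 5].

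**(ii) Weighted projections** [17, 19]. For a fixed matrix $B$, the matrices
$$(D_1+B^{\mathsf T}D_2B)^{-1}D_1\qquad\text{and}\qquad(D_1+B^{\mathsf T}D_2B)^{-1}B^{\mathsf T}D_2$$
are bounded uniformly over positive diagonal $D_1,D_2$. Indeed, they are the blocks of the weighted least squares inverse of $\binom IB$. By the Cramer and Cauchy–Binet formulas, that inverse is a convex combination of the inverses of the nonsingular maximal square submatrices, padded with zeros.

**(iii) Variation of $g$.** Define $B$ by $(Bu)_{\sigma\rho}=\langle u,\sigma-\rho\rangle$ for $(\sigma,\rho)\in S^*\times S^*$. For positive $r$, let $D$ be diagonal with entries $\frac a2\pi^r_\infty(\sigma)\pi^r_\infty(\rho)$. Writing a covariance as a sum over pairs gives
$$\alpha\,\big(g(r)-g(re^u)\big)=B^{\mathsf T}D\,\big(Bu+R(u)\big),\tag{9}$$
where
$$\big(Bu+R(u)\big)_{\sigma\rho}=\frac{e^{a\langle u,\sigma\rangle}-e^{a\langle u,\rho\rangle}}{a\sum_{\rho'}\pi^r_\infty(\rho')e^{a\langle u,\rho'\rangle}} .$$
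The remainder $R$ is analytic in $(u,\pi^r_\infty)$ and vanishes to second order at $u=0$, uniformly in $r$.

### A.2. The leading order

For positive $h$ and small $t>0$, consider the strictly convex function
$$\theta\mapsto\langle h,e^\theta\rangle-\langle q^0,\theta\rangle+t\Phi(\theta).$$
Write $\bar\theta=\max\theta$. By (1) and (3), this function is at least $ce^{\bar\theta}-\zeta(t)\bar\theta+t\gamma(\bar\theta-\min\theta)$, so it is coercive. Hence the equation
$$hr-q^0=t\,g(r)\tag{10}$$
has a unique positive solution $r^h(t)$. It is smooth and definable.

Differentiate (10) in $h$ and use (9) and (ii). The derivative of $\log r^h$ with respect to $\log h$ is then uniformly bounded. Therefore $\|\log r^h-\log r^{\mathbf 1}\|\le C\|\log h\|$ for all small $t$.

Since $r^{\mathbf 1}=q^0+O(t)$, (i) shows that $r^{\mathbf 1}_v$ has exact order $t^{w_v}$, for some $w$ in the set (2). Choose $h=\max(w,\mathbf 1)$ and write $r=r^h$. By the bound above and (i), $r_v\sim c_vt^{w_v}$ with the same $w$. Moreover $r\to q^0$, and
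$$\omega:=\frac{tr'}r\to w,\qquad\omega^0:=\frac{t\,g(r)}r=h-\frac{q^0}r\to w .$$

Let $\mu=\lim_{t\downarrow0}\bar\pi^{r(t)}$, which exists by (i). It is a mixture of schedules that minimize $\langle w,\cdot\rangle$ on $S^*$. By (10), for $v\in A$ we have $\mu_v\le\lambda_v$, with equality when $w_v>1$. So for any $w'$ in (2),
$$\Gamma(w)=\langle w,\lambda-\mu\rangle\le\langle w',\lambda-\mu\rangle\le\Gamma(w').$$
Thus $w$ minimizes $\Gamma$ on (2).

### A.3. Approximate solutions of every order

We look for $p=re^u$ with $u(0+)=0$. Put
$$Y=\operatorname{diag}\big(t/(\alpha r)\big)B^{\mathsf T}D,\qquad J=\big(I+\operatorname{diag}(w)+YB\big)^{-1}.$$
By (ii) with $D_1=\operatorname{diag}((\mathbf 1+w)\alpha r/t)$, both $J$ and $JY$ stay bounded as $t\downarrow0$. The matrix $\operatorname{diag}(w)+YB$ is self-adjoint and nonnegative for the scalar product with weights $\alpha r$. So $J$ has its spectrum in $(0,1]$. The limit $J_0=J(0+)$ exists by (i) and has its spectrum in $[0,1]$.

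By (9),
$$\Theta(u):=J\Big[\frac tr\big(p'-g(p)\big)\Big]=u+J\big[e^u(\omega+tu')-\omega^0-(\mathbf 1+w)u\big]+JY\,R(u).$$

By (i), there are $\xi_1,\dots,\xi_d>0$ such that all entries of $\omega,\omega^0,J,JY$ and $\pi^r_\infty$ belong to the ring $\mathcal A$ of convergent power series in $t^{\xi_1},\dots,t^{\xi_d}$. If $u\in\mathcal A^V$ and $u(0+)=0$, then $\Theta(u)\in\mathcal A^V$ and $\Theta(u)(0+)=0$. For such $u$, any $\xi>0$ and any $y\in\mathbb R^V$,
$$\Theta(u+t^\xi y)-\Theta(u)=t^\xi\big(I+(\xi-1)J_0\big)y+o(t^\xi).$$
The matrix on the right is invertible, since its eigenvalues are at least $\min(1,\xi)$.

Starting from $u=0$, we can therefore cancel the leading term of $\Theta(u)$ repeatedly while staying in $\mathcal A^V$. The set $\sum_i\mathbb N\xi_i$ has finitely many points in each bounded interval. So finitely many steps make $\Theta(u)$ smaller than any prescribed power of $t$.

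Let $\bar w=\|w\|\ge1$. Since $\operatorname{diag}(r/t)J^{-1}=O(1/t)$, we obtain a positive curve $p$ with $p(0+)=q^0$ and
$$\epsilon:=p'-g(p)=O(t^{3\bar w}),\qquad p_v\sim c_vt^{w_v},\qquad p'_v\sim c_vw_vt^{w_v-1}\ \ (v\in A).\tag{11}$$

### A.4. Comparison by relative entropy

Let $f$ be a positive solution of the ODE. Put $y=\log(f/p)$ and $\mathcal D=\langle p,\,ye^y-e^y+\mathbf 1\rangle$. Then
$$\mathcal D'=\langle g(f)-g(p),y\rangle-\langle\epsilon,y\rangle-\langle p',e^y-\mathbf 1-y\rangle .$$
The first term is nonpositive because $\Phi$ is convex.

For $v\in A$ and small $t$ we have $|\epsilon_v|\le p_v'$. Since $|y_v|\le1+(e^{y_v}-1-y_v)$, such a coordinate contributes at most $|\epsilon_v|$ to the last two terms.

Suppose that $f(0+)=q^0$, or that $f$ starts from $p(t_1)$ at a small time $t_1$. Because $g$ is bounded, for $v\notin A$ both $f_v$ and $p_v$ stay in $[q^0_v/2,2q^0_v]$ up to a fixed time $t_0>0$. Such a coordinate contributes at most $C(\|\epsilon\|+\mathcal D)$. Altogether,
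$$\mathcal D'\le C\mathcal D+C\|\epsilon\|.\tag{12}$$

In both cases $\mathcal D$ starts from 0. In the first case this is because $f_v=O(t)$ and $\log p_v=O(|\log t|)$ on $A$. Gronwall's lemma gives $\mathcal D\le Ct^{3\bar w}$. Now $ye^y-e^y+1\ge(e^{y/2}-1)^2$ and $p_v\ge ct^{\bar w}$. After decreasing $t_0$, we get
$$\|\log(f/p)\|\le Ct^{\bar w}\qquad(t\le t_0),\tag{13}$$
with $C$ and $t_0$ independent of $t_1$.

*Existence.* By (13), the solution started from $p(t_1)$ stays positive up to $t_0$. Let $t_1\downarrow0$. The Arzelà–Ascoli theorem gives a positive solution on $(0,t_0]$ that satisfies (13). It tends to $q^0$ and has the announced asymptotics.

*Uniqueness.* Let $f$ and $\tilde f$ be reflected solutions from $q^0$. Both satisfy (13). As $g$ is Lipschitz in $\log x$, we have $\tilde f'-p'=O(t^{\bar w})$. By (11), $\tilde f_v'>0$ for $v\in A$ and small $t$. The derivation of (12) therefore applies with $\tilde f$ in place of $p$ and $\epsilon=0$. It gives $\mathcal D'\le C\mathcal D$ with $\mathcal D(0+)=0$. So $f=\tilde f$ near 0, and hence everywhere. ∎
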